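# The Optimal Cost of Group Imbalance for Training Without Group Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Lompo and Kenfack find that gradient descent learns a minority group of proportion $\varepsilon$ with error of order $1/(\varepsilon T)$ after $T$ steps. We determine how far other training methods can improve this law without group labels. Our bounds concern the worst-case training error on linearly separable, high-dimensional data with bounded second moments. The minority has a fixed margin, and cost is counted in passes (matrix–vector products).

For deterministic methods, the optimal error has order $\min\{1,1/(\varepsilon T^{3})\}$ if the majority also has a fixed margin, and $\min\{1,1/(\varepsilon T^{3/2})\}$ if it need not. Randomization reduces the cost of imbalance to a logarithm in the first case. In the second, for a small enough fixed minority margin, randomized methods with linear output need at least $\varepsilon^{-\frac23(1-\delta)+o(1)}$ passes to reach error $\delta<1/2$. In that setting, the best possible law of the form $1/(\varepsilon^aT)$ therefore has exactly $a=2/3$.

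## 1 Problem Statement

We ask how much of the slow learning of a minority group can be removed by changing the training method. Let $\mathcal D_{\rm train}=\mathcal G_{\rm maj}\cup\mathcal G_{\rm min}$ consist of $n$ examples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{-1,1\}$, with $|\mathcal G_{\rm min}|=\varepsilon n$ and $0<\varepsilon\le1/2$. A predictor assigns a probability $p_y(\mathbf x)$ to each label. It is *linear* if $p_y(\mathbf x)=1/(1+e^{-y\langle\theta,\mathbf x\rangle})$ for some $\theta$. Its minority error is

$$\mathcal E_{\rm min}=\mathbb E_{\mathcal G_{\rm min}}[1-p_y(\mathbf x)].$$

For gradient descent, Lompo and Kenfack (*Theorems 1.1 and 1.3*) state the law $\mathcal E_{\rm min}\propto1/(\varepsilon T)$ under a second-moment and a symmetry condition, and derive it in a two-dimensional linear model. We consider all dimensions and ask for the best guarantee at a given horizon $T$. Write $\mathbf z_i=y_i\mathbf x_i$.

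**Assumption 1.1.** For parameters $0<\gamma\le1/4$ and $0\le\mu\le\gamma$:

1. Each group $\mathcal G$ satisfies $\mathbb E_{\mathcal G}\|\mathbf x\|^2\le1$.
2. Some unit vector $\mathbf u$ satisfies $\langle\mathbf u,\mathbf z\rangle>0$ on all examples, $\langle\mathbf u,\mathbf z\rangle\ge\mu$ on $\mathcal G_{\rm maj}$, and $\langle\mathbf u,\mathbf z\rangle\ge\gamma$ on $\mathcal G_{\rm min}$.

Thus the label is the sign of the relevant feature $\langle\mathbf u,\mathbf x\rangle$, and the directions orthogonal to $\mathbf u$ are spurious.

A *training method* knows the labels and $n,d,\varepsilon,\gamma,\mu$, but neither $\mathbf u$ nor the groups. It accesses the features in *passes*. Each pass has two parts:

- **Forward:** the method chooses $\theta\in\mathbb R^d$ and receives every score $\langle\theta,\mathbf z_i\rangle$.
- **Backward:** it then chooses $q\in\mathbb R^n$ and receives $\frac1n\sum_iq_i\mathbf z_i$.

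All other computation is free. For linear predictors, this covers any loss and step sizes, momentum, Adam, Hessian–vector products, and error-based reweighting as in Liu et al. (2021). Minibatch versions are covered when the method is randomized.

**Theorem 1.2.** *Let $T\ge3$ and*

$$\Delta_T=\frac{1}{\varepsilon\gamma\sqrt{T^3+\mu^2T^6}}.$$

*(i) There is a deterministic $T$-pass method with linear output such that $\mathcal E_{\rm min}\le65\,\Delta_T$ on every dataset satisfying Assumption 1.1. It does not use the values of $\varepsilon,\gamma,\mu$.*

*(ii) Let $d\ge2T+2$, and let $n$ be even and sufficiently large, with $\varepsilon n/2$ an integer. For every deterministic $T$-pass method, with linear or nonlinear output, some dataset satisfying Assumption 1.1 gives*

$$\mathcal E_{\rm min}\ge\tfrac1{600}\min\{1,\Delta_T\}.$$

When both margins are fixed and positive, the factor $1/T$ can thus be improved to $1/T^3$ and no further. No deterministic method improves the factor $1/\varepsilon$ in this rate. That factor is the cost of not knowing the groups, since with group labels part (i) holds with $\varepsilon$ replaced by $1/2$ (Remark 2.2).

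### Randomized Statement

The effect of randomization depends on whether the majority has a margin. If it does, imbalance becomes cheap.

**Proposition 1.3.** *Under Assumption 1.1 with $\mu>0$, for every $\delta\in(0,1/2)$, a randomized method with linear output has expected minority error at most $\delta$ after $O\big(\ln(1/\varepsilon)+1/(\delta\mu^2)\big)$ passes.*

The proof is in Appendix C. If the majority has no margin, Theorem 1.2(i) reaches error $\delta$ in $O((\varepsilon\gamma\delta)^{-2/3})$ passes. Our second main result shows that for small $\delta$, randomization can barely lower this exponent.

**Theorem 1.4.** *Fix $\delta\in(0,1/2)$ and $0<a<\frac23(1-\delta)$. There is $\gamma>0$, depending only on $a$ and $\delta$, such that the following holds for all sufficiently small rational $\varepsilon$.*

*Let $d\ge1/\varepsilon$, and let $n$ be even and sufficiently large, with $\varepsilon n/2$ an integer. Every randomized method with linear output and $T\le\varepsilon^{-a}$ passes has expected minority error greater than $\delta$ on some dataset that satisfies Assumption 1.1 with $\mu=0$ and has all $\|\mathbf x_i\|\le1$.*

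Some restriction on the output is necessary here. One random projection distinguishes all distinct inputs, so a lookup table would fit the training set.

**Corollary 1.5.** *Consider bounds $\kappa(\gamma)/(\varepsilon^aT)$ on the expected minority error that hold for all $\varepsilon,\gamma,T$ and all datasets satisfying Assumption 1.1 with $\mu=0$. The smallest exponent achievable by randomized methods with linear output is $a=2/3$. A deterministic method achieves it.*

We do not determine the randomized exponent for each fixed $\delta$. For small fixed $\gamma$, it lies between $\frac23(1-\delta)$ and $\frac23$.

**Remark 1.6 (On Earlier Work).** Bachoc et al. (2025) bound the duration of gradient training under imbalance from below, and Lezane et al. (2026) compare particular optimizers. Those results concern specific dynamics. For general smooth convex losses, the gradient norm can be made $O(1/T)$ (Kim and Fessler, 2021). Since the cross-entropy loss satisfies $\varepsilon\gamma\,\mathcal E_{\rm min}\le\|\nabla\mathcal L\|$, this gives only the exponent $a=1$.

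The closest results concern separating bounded data with one common margin $\gamma$. Our access model is the two-sided oracle of Kornowski and Shamir (2024), who prove a deterministic lower bound $\tilde\Omega(\gamma^{-2/3})$. Karmarkar et al. (2026) match it up to logarithms. Wu and Fang (2026) prove a randomized lower bound with the same exponent for matrix games, and Zhang et al. (2025) give lower bounds for batch gradient methods.

Those lower bounds are constant when $\gamma$ is constant, and the upper bound gives nothing when $\mu=0$. In our examples the minority can have a constant margin and be learnable in $O(1)$ passes once identified. Its rarity causes the polynomial cost.

**Remark 1.7 (On the Hard Datasets).** Both lower bounds construct $N=n/2$ vectors $\mathbf z_i$, called *rows*. Each row gives two examples in the same group, $(\mathbf z_i,1)$ and $(-\mathbf z_i,-1)$. A pass over the examples is equivalent to a pass over the rows.

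The datasets are symmetric, and the two groups occupy disjoint finite sets. A continuous alignment function therefore separates the groups, as Lompo and Kenfack require. The dimension grows with $T$ or $1/\varepsilon$, and we claim no lower bound in fixed dimension.

## 2 Proof of the Deterministic Statement

### 2.1 Learning Dynamics

In this subsection, $\mathbb E$ is the average over $\mathcal D_{\rm train}$, so $\mathbb E\|\mathbf z\|^2\le1$. We minimize the squared hinge loss over the span of past gradients, as in the greedy method of Drori and Taylor (2020). Starting from $V_0=\{0\}$, set

$$\theta_t\in\operatorname*{argmin}_{\theta\in V_t}\mathbb E(1-\langle\theta,\mathbf z\rangle)_+^2,\qquad q_t=(1-\langle\theta_t,\mathbf z\rangle)_+,$$

$$L_t=\mathbb E q_t^2,\qquad \mathbf g_t=\mathbb E[q_t\mathbf z],\qquad V_{t+1}=V_t+\mathbb R\mathbf g_t.$$

The minimum is attained because it is a squared distance to a polyhedral cone. Pass $t+1$ obtains the scores of $\mathbf g_{t-1}$ (if $t\ge1$), computes $\theta_t$ from the stored scores, and obtains $\mathbf g_t$.

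Run the iteration for $t=0,\dots,2k$. If some $L_t$ is zero, stop and set $\bar\theta=\theta_t$. Otherwise $\langle\mathbf u,\mathbf g_t\rangle>0$ for all $t$, and we set

$$\bar\theta=\sum_{t=k+1}^{2k}c_t\theta_t,\qquad c_t=\frac{\|\mathbf g_t\|^{-2}}{\sum_{s=k+1}^{2k}\|\mathbf g_s\|^{-2}}.$$

**Proposition 2.1.** *Under Assumption 1.1, for every $k\ge1$,*

$$\mathbb E\big[(1-\langle\bar\theta,\mathbf z\rangle)_+\langle\mathbf u,\mathbf z\rangle\big]\le\frac1{\sqrt{k^3+\mu^2k^6}}.\tag{1}$$

*Proof.* We may assume that every $L_t$ is positive. We use twice the following case of Hölder's inequality, for $k$ positive numbers:

$$k^{3/2}\le\Big(\sum x_t\Big)\Big(\sum x_t^{-2}\Big)^{1/2}.\tag{2}$$

**Step 1: Summing the gradient norms.** Optimality of $\theta_t$ gives $\mathbf g_t\perp V_t$. Hence the vectors $\mathbf e_t=\mathbf g_t/\|\mathbf g_t\|$ are orthonormal, and

$$\mathbb E q_t=\mathbb E[q_t(1-\langle\theta_t,\mathbf z\rangle)]=L_t,\qquad
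\mathbb E[q_tq_{t-1}]\ge\mathbb E[q_t(1-\langle\theta_{t-1},\mathbf z\rangle)]=L_t.\tag{3}$$

For positive numbers $\beta_t$ and $t\ge1$, orthogonality gives

$$\beta_t\|\mathbf g_t\|=\mathbb E[(\beta_tq_t-\beta_{t-1}q_{t-1})\langle\mathbf e_t,\mathbf z\rangle].$$

Moreover, $\sum_t\mathbb E\langle\mathbf e_t,\mathbf z\rangle^2\le1$. Karmarkar et al. (2026) use a Frobenius norm in a similar way. By Cauchy–Schwarz, over any set of indices $t\ge1$,

$$\sum_t\beta_t\|\mathbf g_t\|\le\Big(\sum_t\mathbb E(\beta_tq_t-\beta_{t-1}q_{t-1})^2\Big)^{1/2}.\tag{4}$$

**Step 2: The first $k$ iterations.** Take $\beta_t=1/L_t$. By Eq. (3), each summand on the right of Eq. (4) is at most $1/L_t-1/L_{t-1}$. Since $L_0=1$,

$$\sum_{t=1}^k\frac{\|\mathbf g_t\|}{L_t}\le\sqrt{1/L_k-1}.$$

Also $\langle\mathbf u,\mathbf g_t\rangle\ge\mu L_t$, so Bessel's inequality gives $\mu^2\sum_tL_t^2/\|\mathbf g_t\|^2\le1$. By Eq. (2), the displayed sum is at least $\mu k^{3/2}$. Therefore

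$$L_k\le\frac1{1+\mu^2k^3}.\tag{5}$$

**Step 3: The last $k$ iterations.** Take $\beta_t=1$. Each summand on the right of Eq. (4) is now at most $L_{t-1}-L_t$, so $\sum_{t=k+1}^{2k}\|\mathbf g_t\|\le\sqrt{L_k}$.

The hinge function is convex and $\langle\mathbf u,\mathbf z\rangle>0$. The left side of Eq. (1) is therefore at most

$$\Big\langle\mathbf u,\sum c_t\mathbf g_t\Big\rangle\le\Big\|\sum c_t\mathbf g_t\Big\|=\Big(\sum_{t=k+1}^{2k}\|\mathbf g_t\|^{-2}\Big)^{-1/2}\le k^{-3/2}\sqrt{L_k},$$

where the last step is Eq. (2). Substituting Eq. (5) gives the claim. $\square$

*Proof of Theorem 1.2(i).* Take $k=\lfloor(T-1)/2\rfloor\ge T/4$. Keeping only the minority terms in Eq. (1) gives

$$\mathbb E_{\mathcal G_{\rm min}}(1-\langle\bar\theta,\mathbf z\rangle)_+\le64\,\Delta_T.$$

For $c>0$ and all real $x$, we have $1/(1+e^{cx})\le(1-x)_++e^{-c}$. This is immediate outside $[0,1]$, and on $[0,1]$ it follows from convexity of $e^{-cx}$. The output $(3\ln T)\bar\theta$ therefore has error at most $64\Delta_T+T^{-3}\le65\Delta_T$. $\square$

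**Remark 2.2.** The proof works for any weighted average $\mathbb E$ with $\mathbb E\|\mathbf z\|^2\le1$. A method that knows the groups can give each of them total weight $1/2$, which replaces $\varepsilon$ by $1/2$.

### 2.2 Hiding the Minority

We build a majority whose contribution cancels that of the hard minority examples in every backward pass. Telescoping sums and adaptively chosen orthogonal directions also appear in Kornowski and Shamir (2024). Here the chain ends in a rare group with a large margin, which must stay hidden under arbitrary reweighting.

Set $M=\max\{1,8\mu T^{3/2}\}$ and $\rho=1-1/(2T)$. For orthonormal vectors $\mathbf e_0,\dots,\mathbf e_{T+1}$, to be chosen below, define

$$\mathbf f_j=\tfrac M2\,\mathbf e_j\quad(1\le j\le T),\qquad\mathbf f_{T+1}=\tfrac{M}{2\sqrt T}\,\mathbf e_{T+1},$$

$$\zeta_j=\mathbf f_j-\rho\,\mathbf f_{j+1}\quad(1\le j\le T),\qquad\zeta_{T+1}=2\gamma\,\mathbf e_{T+1}.$$

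Let $(\pi_1,\dots,\pi_{T+1})$ be the probability vector proportional to

$$\Big(1,\rho,\dots,\rho^{T-1},\ \frac{\rho^TM}{4\gamma\sqrt T}\Big).$$

These weights make the following sums telescope:

$$\sum_{j=t}^{T+1}\pi_j\zeta_j=\pi_t\mathbf f_t\qquad(1\le t\le T).\tag{6}$$

Fix $\mathbf e_0$ and a set $A$ of row indices of size

$$m=\Big\lfloor N\min\Big\{\frac1{2M^2},\frac{\varepsilon}{\pi_{T+1}}\Big\}\Big\rfloor.$$

The rows outside $A$ are fixed, distinct multiples of $\mathbf e_0$, with coefficients in $[1/2,1/\sqrt2]$.

**Proposition 2.3.** *Let $d\ge2T+2$. For any deterministic $T$-pass method, one can choose $\mathbf e_1,\dots,\mathbf e_{T+1}$ and make each row in $A$ a convex combination of the $\zeta_j$ so that:*

*(i) the set $U$ of rows equal to $\zeta_{T+1}$ satisfies*

$$\pi_{T+1}m-\tfrac12T(T+3)\le|U|\le\pi_{T+1}m;$$

*(ii) replacing $\mathbf e_{T+1}$ by $-\mathbf e_{T+1}$ changes none of the answers received by the method.*

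*Proof.* For $i\in A$, we write $\mathbf z_i=\sum_jw_j(i)\zeta_j$ and choose $w_t\in[0,1]^A$ during pass $t$. Define

$$R_t=\mathbf 1-\sum_{j<t}w_j,\qquad U_t=\{i\in A:R_t(i)=1\},\qquad\Pi_t=\sum_{j\ge t}\pi_j,\qquad\tau_t=\pi_t/\Pi_t.$$

The rows outside $A$ are already known, so we describe only the contribution of $A$ to each answer.

**Step 1: Answering pass $t$.** On receiving $\theta_t$, choose a unit vector $\mathbf e_t$ orthogonal to $\theta_1,\dots,\theta_t$ and $\mathbf e_0,\dots,\mathbf e_{t-1}$. Report the scores

$$\sum_{j<t}w_j(i)\langle\theta_t,\zeta_j\rangle.\tag{7}$$

On receiving $q_t$, report the following value for $\sum_{i\in A}q_t(i)\mathbf z_i$:

$$\sum_{j<t}\langle q_t,w_j\rangle\zeta_j+\tau_t\langle q_t,R_t\rangle\mathbf f_t.\tag{8}$$

Both expressions involve only quantities that have already been chosen.

**Step 2: Choosing $w_t$.** Consider the polytope of vectors $x\in[0,1]^A$ satisfying

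$$\sum_iq_s(i)R_t(i)x_i=\tau_t\langle q_s,R_t\rangle\quad(1\le s\le t),\qquad\sum_{i\in U_t}x_i=\tau_t|U_t|.\tag{9}$$

It contains $\tau_t\mathbf 1$. As in Beck and Fiala (1981), take a vertex $x$. Since there are $t+1$ equations, at most $t+1$ coordinates of $x$ lie strictly between $0$ and $1$.

Set $w_t(i)=R_t(i)x_i$. Then $U_{t+1}=\{i\in U_t:x_i=0\}$, and the last equation in (9) gives

$$(1-\tau_t)|U_t|-(t+1)\le|U_{t+1}|\le(1-\tau_t)|U_t|.$$

After pass $T$, set $w_{T+1}=R_{T+1}$. Choose $\mathbf e_{T+1}$ orthogonal to the $2T+1$ vectors $\theta_1,\dots,\theta_T,\mathbf e_0,\dots,\mathbf e_T$. The $\zeta_j$ are linearly independent, so $U=U_{T+1}$. Since $\prod_{t\le T}(1-\tau_t)=\pi_{T+1}$, iterating the last display proves (i).

**Step 3: Checking the answers.** For $j\ge t$ we have $\zeta_j\perp\theta_t$, so Eq. (7) gives the true scores.

By Eq. (9), the ratio $\langle q_t,R_j\rangle/\Pi_j$ is the same for all $j\ge t$. Therefore

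$$\langle q_t,w_j\rangle=\frac{\pi_j}{\Pi_t}\langle q_t,R_t\rangle\qquad(t\le j\le T+1).$$

Together with Eq. (6), this shows that Eq. (8) gives the true weighted sum. The verification holds for either sign of $\mathbf e_{T+1}$, and neither answer involves that vector. This proves (ii). $\square$

### 2.3 Conclusion of the Proof

*Proof of Theorem 1.2(ii).* We have $|U|\le\varepsilon N$, and at least $N/2$ rows lie outside $A$. Form the minority from $U$ and enough rows outside $A$ to reach exactly $\varepsilon N$ rows.

**Step 1: Verifying Assumption 1.1.** The vector

$$\tilde{\mathbf u}=\frac12\Big(\mathbf e_0+\frac1{\sqrt T}\sum_{j=1}^T\mathbf e_j+\mathbf e_{T+1}\Big)$$

has norm less than one. Its inner product is $M/(8T^{3/2})\ge\mu$ with each $\zeta_j$ for $j\le T$, exactly $\gamma$ with $\zeta_{T+1}$, and at least $1/4$ with each row outside $A$. These values are all positive, so $\mathbf u=\tilde{\mathbf u}/\|\tilde{\mathbf u}\|$ satisfies the margin conditions.

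Minority rows have squared norm at most $1/2$. Rows in $A$ have squared norm at most $M^2/2$. The majority's second moment is thus at most

$$\frac12+\frac{mM^2/2}{(1-\varepsilon)N}\le1.$$

**Step 2: Bounding the error.** The two examples generated by a row of $U$ have average error

$$\tfrac12\big(1-p_1(\zeta_{T+1})+p_1(-\zeta_{T+1})\big).$$

The output is the same for both signs of $\mathbf e_{T+1}$, and the two resulting errors sum to one. For one of the signs, therefore, $\mathcal E_{\rm min}\ge|U|/(2\varepsilon N)$. By Proposition 2.3(i),

$$\frac{|U|}{\varepsilon N}\ge\min\Big\{1,\frac{\pi_{T+1}}{2\varepsilon M^2}\Big\}-\frac{3T^2}{\varepsilon N}.\tag{10}$$

Let $\omega=M/(8\gamma T^{3/2})$. Since $\rho^T\ge1/2$, we have $\pi_{T+1}\ge\frac12\min\{1,\omega\}$. There are two cases.

- If $\omega>1$, then $M=1$ because $\mu\le\gamma$. The minimum in Eq. (10) is then at least $1/2$.
- If $\omega\le1$, then $M\le8\sqrt{1+\mu^2T^3}$ gives
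$$\frac{\pi_{T+1}}{2\varepsilon M^2}\ge\frac1{32\,\varepsilon\gamma MT^{3/2}}\ge\frac{\Delta_T}{256}.$$

In both cases, $\mathcal E_{\rm min}\ge\frac1{512}\min\{1,\Delta_T\}-3T^2/(2\varepsilon N)$. Taking $N$ large finishes the proof. $\square$

## 3 Proof of the Randomized Statement

A randomized method cannot be handled by choosing directions orthogonal to its future queries. We instead construct one dataset in which many disjoint blocks could each be the minority. The method must then classify most of the dataset correctly.

Each row has a Gaussian part and a heavy-tailed part. The Gaussian part contains a separating direction that is hard to find. The heavy-tailed part gives each block a constant margin, but does not by itself allow accurate linear classification.

### 3.1 Construction of the Dataset

Choose $\lambda\in(1,2)$ and $a'$ such that

$$a<a'<\frac2{3\lambda}<\frac23(1-\delta).$$

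Set

$$\eta=\tfrac16(1-\delta-1/\lambda),\qquad k=\lceil\varepsilon^{-a'}\rceil,\qquad D=\lfloor\eta/\varepsilon\rfloor.$$

As $\varepsilon\to0$,

$$T=o(k),\qquad k^{3/2}\ln D=o(D^{1/\lambda}).\tag{11}$$

Below, $K\ge2$ is a sufficiently large constant depending only on $\lambda$ and $\eta$. We take $\varepsilon$ small after fixing $K$.

**The public part.** Let $\mathbf h\sim\mathcal N(0,I_k)$. Independently, let $\xi\in\mathbb R^D$ have independent, totally right-skewed $\lambda$-stable coordinates:

$$\mathbb E e^{it\xi_j}=\exp\big(-|t|^\lambda(1-i\,\operatorname{sign}(t)\tan(\pi\lambda/2))\big).\tag{12}$$

This law satisfies $\mathbb P(\xi_j>x)\sim c_\lambda x^{-\lambda}$ with $c_\lambda>0$, and $\mathbb E e^{-\xi_j}<\infty$ (Samorodnitsky and Taqqu, 1994, *Section 1.2*). Consider the conditions

$$\|\mathbf h\|\le2\sqrt k,\qquad\min_j\xi_j\ge-2\ln D,\qquad\max_j\xi_j\ge\frac{D^{1/\lambda}}K,\qquad\|\xi\|\le KD^{1/\lambda}.\tag{13}$$

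The first fails with probability $o(1)$, and the second with probability $O(1/D)$. The third fails with probability $e^{-c_\lambda K^\lambda}+o(1)$. With $x=KD^{1/\lambda}$, the fourth fails with probability at most

$$D\,\mathbb E\min\{\xi_1^2/x^2,1\}=O(K^{-\lambda}).$$

Hence (13) holds with probability at least $1-\eta$.

Sample $N$ pairs $(\mathbf h_i,\xi^{(i)})$ from the law conditioned on (13). Empirical frequencies converge uniformly over affine halfspaces (Vapnik and Chervonenkis, 1971). For large $N$, we can therefore fix a sample with distinct $\xi^{(i)}$ such that every closed affine halfspace $H\subset\mathbb R^{k+D}$ satisfies

$$\frac1N\#\{i:(\mathbf h_i,\xi^{(i)})\in H\}\ge\mathbb P((\mathbf h,\xi)\in H)-2\eta.\tag{14}$$

The probability on the right is unconditioned. The method may know this sample.

**The hidden part.** Let $B$ be a $k\times(k+1)$ matrix of independent standard Gaussians, with columns indexed from $0$. Let $B'$ be $B$ without column $0$. Let $\mathbf v$ be the unit vector in $\ker B$ with $v_0>0$, which is almost surely well defined. Define the event

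$$F=\Big\{\|B\|\le4\sqrt k,\quad\frac1K\le\sqrt k\,v_0\le K,\quad\sigma_{\min}(B')\ge\frac1{K\sqrt k}\Big\}.$$

The first condition holds with probability tending to one. By rotation invariance, $\sqrt k\,v_0$ converges in law to the absolute value of a standard Gaussian. Finally, $\mathbb P(\sigma_{\min}(B')\le x/\sqrt k)\le2.35x$ (Sankar et al., 2006, *Theorem 3.3*). Thus $\mathbb P(F)\ge1-\eta/2$.

Let $\kappa_0=\eta/(2K^2)$, and let $\mathbf e_0$ now denote the coordinate vector of index $0$ in $\mathbb R^{k+1}$. The rows are

$$\mathbf z_i=\frac12\left(\frac{B^\top\mathbf h_i+\kappa_0\mathbf e_0}{9k},\ \frac{\xi^{(i)}}{KD^{1/\lambda}}\right).\tag{15}$$

They have $k+1+D\le1/\varepsilon$ coordinates, and we pad them with zeros if necessary.

Sort the rows into $D$ classes according to the largest coordinate of $\xi^{(i)}$. Cut each class into *blocks* of exactly $\varepsilon N$ rows. Fewer than $D\varepsilon N\le\eta N$ rows are left over.

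**Proposition 3.1.** *On $F$, all rows have norm at most one. If any one block is declared the minority, Assumption 1.1 holds with $\mu=0$ and $\gamma=1/(3K^2)$.*

*Proof.* Both components inside the parentheses in Eq. (15) have norm at most one. For a block in class $j$, take $\mathbf u=(\mathbf v,\mathbf e'_j)/\sqrt2$, where $\mathbf e'_j$ is the $j$th coordinate vector of $\mathbb R^D$. Then

$$2\sqrt2\,\langle\mathbf u,\mathbf z_i\rangle=\frac{\kappa_0v_0}{9k}+\frac{\xi^{(i)}_j}{KD^{1/\lambda}}.$$

For every row, the right side is at least

$$\frac{\kappa_0}{9Kk^{3/2}}-\frac{2\ln D}{KD^{1/\lambda}},$$

which is positive by Eq. (11). For a row in class $j$, it is at least $1/K^2$ by (13). $\square$

### 3.2 Error Bound for the Output

Fix the method's random seed. Write its output as $\theta=(\theta',\theta'')\in\mathbb R^{k+1}\times\mathbb R^D$, ignoring padded coordinates.

**Proposition 3.2.** *With probability at least $1-\eta$ over $B$, the event $F$ holds and*

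$$\frac1N\sum_i\frac1{1+e^{\langle\theta,\mathbf z_i\rangle}}\ge1-\frac1\lambda-3\eta.$$

*Proof.* **Step 1: The output misses $\mathbf v$.** By Eq. (15), a pass can be simulated with one product by $B$ and one by $B^\top$. Lemma A.1, Markov's inequality and $T=o(k)$ give

$$\operatorname{dist}(\mathbf v,\mathbb R\theta')\ge\tfrac12$$

with probability at least $1-\eta/2$. Assume that this event and $F$ both hold.

The vector $\theta'-(\theta'_0/v_0)\mathbf v$ has coordinate $0$ equal to zero, and its image under $B$ is $B\theta'$. Hence

$$\|B\theta'\|\ge\sigma_{\min}(B')\Big\|\theta'-\frac{\theta'_0}{v_0}\mathbf v\Big\|\ge\sigma_{\min}(B')\frac{|\theta'_0|}{2v_0}\ge\frac{|\theta'_0|}{2K^2}.$$

Equivalently,

$$|\kappa_0\theta'_0|\le\eta\,\|B\theta'\|.\tag{16}$$

**Step 2: The distribution of the score.** Fix $B$ and $\theta$. The score of a row is the affine function

$$S(\mathbf h,\xi)=\frac{\langle B\theta',\mathbf h\rangle+\kappa_0\theta'_0}{18k}+\frac{\langle\theta'',\xi\rangle}{2KD^{1/\lambda}}.$$

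Let $\Lambda$ be an independent standard logistic variable, so that $1/(1+e^s)=\mathbb P(s+\Lambda\le0)$. The law of $\Lambda$ is a scale mixture of centered Gaussians (Andrews and Mallows, 1974).

Draw $(\mathbf h,\xi)$ from its unconditioned law, and condition on the scale of $\Lambda$. Then $S+\Lambda$ is a linear combination of the $\xi_j$ plus an independent nondegenerate Gaussian. By Eq. (16), the mean of this Gaussian is at most $\eta$ times its standard deviation in absolute value. Removing the mean changes any probability by at most $\eta$. Lemma B.1 therefore gives

$$\mathbb P(S(\mathbf h,\xi)+\Lambda\le0)\ge1-\frac1\lambda-\eta.$$

**Step 3: Returning to the sample.** For each value of $\Lambda$, the set $\{S+\Lambda\le0\}$ is a closed halfspace, the whole space, or empty. Apply Eq. (14), which holds for all halfspaces simultaneously, and average over $\Lambda$. $\square$

### 3.3 Conclusion of the Proof

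*Proof of Theorem 1.4.* The leftover rows contribute at most $\eta$ to the average in Proposition 3.2. On the event of that proposition, the average $\bar{\mathcal E}$ of the block errors is thus at least $1-1/\lambda-4\eta$. Averaging over $B$ and the seed,

$$\mathbb E[\mathbf 1_F\,\bar{\mathcal E}]\ge1-\frac1\lambda-5\eta>\delta.$$

Consequently, for some $B\in F$ and some block, the expected error on that block exceeds $\delta$. Declare this block the minority. Doing so changes nothing that the method observes, and Proposition 3.1 shows that the dataset is admissible. $\square$

*Proof of Corollary 1.5.* For $\mu=0$, Theorem 1.2(i) gives

$$\mathcal E_{\rm min}\le\min\{1,65\Delta_T\}\le65\,\Delta_T^{2/3}=\frac{65}{(\varepsilon\gamma)^{2/3}T}.$$

For $T\le2$, this bound is trivial.

Conversely, suppose that a guarantee holds with $a<2/3$. Choose $\delta\in(0,1/2)$ and $\tilde a>0$ such that $a<\tilde a<\frac23(1-\delta)$. Take $\gamma$ from Theorem 1.4 for $\tilde a$ and $\delta$, and set $T=\lfloor\varepsilon^{-\tilde a}\rfloor$. The guaranteed error tends to zero with $\varepsilon$, which contradicts that theorem. $\square$

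## 4 Balanced Error

Lompo and Kenfack (*Section 3*) also evaluate their model with equal weight on the two groups, and obtain a loss of order $1/(\varepsilon(1-\varepsilon)Th)$ at step size $h$. We consider the corresponding error

$$\mathcal E_{\rm bal}=\tfrac12\,\mathbb E_{\mathcal G_{\rm maj}}[1-p_y(\mathbf x)]+\tfrac12\,\mathcal E_{\rm min}.$$

This quantity reweights the training examples and does not include sampling error.

Let $\mu=\gamma$ and $T\ge3$. The proof of Theorem 1.2(i) applies to both groups at once and gives

$$\mathcal E_{\rm bal}\le\frac{65}{2\gamma^2T^3}\Big(\frac1\varepsilon+\frac1{1-\varepsilon}\Big)=\frac{65}{2\,\varepsilon(1-\varepsilon)\gamma^2T^3}.$$

For the lower bound, use $\mathcal E_{\rm bal}\ge\mathcal E_{\rm min}/2$ and Theorem 1.2(ii). If $\gamma^2T^3\ge1$, then $\Delta_T\ge1/(\sqrt2\,\varepsilon\gamma^2T^3)$. Otherwise $\Delta_T\ge1$.

**Conclusion:** Under Assumption 1.1 with a common margin $\gamma$, and with unrestricted $n$ and $d$, the optimal worst-case balanced error of deterministic methods without group labels is

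$$\Theta\Big(\min\Big\{1,\frac1{\varepsilon(1-\varepsilon)\gamma^2T^3}\Big\}\Big),$$

with universal constants. The imbalance factor found for gradient descent is still present in the optimal deterministic rate.

# Appendix

## A Hardness of Locating a Gaussian Kernel

The conditioning used below is the hidden random matrix method of Braverman et al. (2020); see also Dereziński et al. (2026). We apply it directly to the kernel vector.

**Lemma A.1.** *Let $B$ be a standard Gaussian $k\times(k+1)$ matrix, and let $\mathbf v$ be a unit vector in its kernel. Suppose that a deterministic algorithm makes $T\le k/3$ rounds of adaptive queries, each consisting of one product by $B$ and one by $B^\top$. Its output $\theta'$ satisfies*

$$\mathbb E\|P_{\mathbb R\theta'}\mathbf v\|^2\le\frac{T+1}{k+1-3T},$$

*where $P_V$ denotes orthogonal projection onto $V$.*

*Proof.* **Step 1: The unobserved block.** Treat the output as a final query to $B$. By Gram–Schmidt, we may replace the queries to $B$ by orthonormal vectors $\mathbf w_1,\dots,\mathbf w_{T+1}$. Each is determined by the preceding answers, and their span contains $\theta'$. After each query $\mathbf w_t$, we also reveal $B^\top(B\mathbf w_t)$.

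Condition on the history after $t$ rounds, where $0\le t\le T$. Let $W=\operatorname{span}(\mathbf w_1,\dots,\mathbf w_t)$. Let $Q$ be the span of the vectors multiplied by $B^\top$, including the additional ones. Then

$$\dim W=t,\qquad\dim Q\le2t,\qquad BW\subseteq Q.$$

The map $P_QB$ is known. The remaining block

$$G=P_{Q^\perp}B|_{W^\perp}:W^\perp\to Q^\perp$$

is conditionally standard Gaussian. This follows by induction on the queries. In orthonormal bases determined by the history, each new query reveals at most one row or one column of the current block, and the other entries are independent of it.

**Step 2: The conditional law of the kernel.** The subspace $Y=P_{W^\perp}\ker(P_QB)$ is determined by the history and has dimension at least $k+1-3t$. Since $BW\subseteq Q$, we have $P_{Q^\perp}B=GP_{W^\perp}$. It follows that

$$P_{W^\perp}\ker B=Y\cap\ker G.$$

The left side has dimension at most one almost surely. The law of the right side is invariant under orthogonal transformations of $Y$. If $P$ is the projection onto this subspace, its conditional expectation is therefore $cP_Y$ for some $c\le1/\dim Y$.

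Finally, $\mathbf w_{t+1}\in W^\perp$, so

$$\langle\mathbf v,\mathbf w_{t+1}\rangle^2=\langle P_{W^\perp}\mathbf v,\mathbf w_{t+1}\rangle^2\le\langle\mathbf w_{t+1},P\mathbf w_{t+1}\rangle.$$

The expectation of the right side is at most $1/(k+1-3t)$. Summing over $t=0,\dots,T$ proves the lemma. $\square$

## B Sign Probabilities of Stable Sums

Without the Gaussian term, the next bound is the classical restriction on the positivity probability of a stable law (Zolotarev, 1986). We need it to hold after adding Gaussian noise of any variance.

**Lemma B.1.** *Let $1<\lambda<2$, and let $\xi_1,\dots,\xi_D$ be independent with law (12). Let $Z$ be an independent centered Gaussian of variance $\sigma^2>0$. For all real $c_1,\dots,c_D$,*

$$\mathbb P\Big(Z+\sum_jc_j\xi_j\le0\Big)\ge1-\frac1\lambda.$$

*Proof.* If every $c_j$ is zero, the probability is $1/2$. Otherwise set $C=\sum_j|c_j|^\lambda$ and $X=Z+\sum_jc_j\xi_j$. For $t>0$,

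$$\mathbb E e^{itX}=\exp\big(-\sigma^2t^2/2-Ct^\lambda(1-i\beta)\big)$$

for some $\beta$ with $|\beta|\le|\tan(\pi\lambda/2)|$. In particular, $\arctan|\beta|\le\pi(1-\lambda/2)$.

The inversion formula of Gil-Pelaez (1951), followed by the substitution $s=Ct^\lambda$, gives

$$\mathbb P(X>0)=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\mathbb E e^{itX}}t\,dt=\frac12+\frac1{\pi\lambda}\int_0^\infty e^{-cs^{2/\lambda}}e^{-s}\,\frac{\sin(\beta s)}s\,ds$$

for some $c>0$.

Since $2/\lambda<2$, there is a symmetric stable variable $Y$ with $\mathbb E\cos(sY)=e^{-c|s|^{2/\lambda}}$. We use Fubini's theorem and the identity $\int_0^\infty e^{-s}\sin(xs)\,ds/s=\arctan x$. The last integral becomes

$$\frac12\,\mathbb E\big[\arctan(Y+\beta)-\arctan(Y-\beta)\big].$$

Among intervals of length $2|\beta|$, the integral of $1/(1+x^2)$ is largest on the one centered at zero. The expression is therefore at most $\arctan|\beta|$, and

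$$\mathbb P(X>0)\le\frac12+\frac{1-\lambda/2}{\lambda}=\frac1\lambda.\qquad\square$$

## C Randomized Training When the Majority Has a Margin

*Proof of Proposition 1.3.* Set

$$J=\Big\lfloor\frac{16}{\delta\mu^2}\Big\rfloor+1,\qquad\ell=\Big\lceil4\ln\frac{16J}{\varepsilon\delta^2}\Big\rceil.$$

**Step 1: Discarding large examples.** Make $\ell$ forward queries with independent standard Gaussian vectors. Keep an example if its mean squared score is at most $4/\delta$. This mean has law $\|\mathbf z_i\|^2\chi^2_\ell/\ell$. By Markov's inequality, the expected discarded fraction of the minority is at most $\delta/4$.

Call an example *long* if $\|\mathbf z_i\|^2>16/\delta$. By the Chernoff bound, each long example is kept with probability at most

$$\mathbb P(\chi^2_\ell\le\ell/4)\le(e^{3/4}/4)^{\ell/2}\le e^{-\ell/4}.$$

**Step 2: Running the perceptron.** Start from $\theta=0$ and perform at most $J$ passes. In each pass, compute the scores, and stop if at most $\varepsilon\delta n/4$ kept examples have nonpositive score. Otherwise choose one of these examples uniformly, read it with the backward query, and add it to $\theta$.

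The probability of ever choosing a long example is at most $4Je^{-\ell/4}/(\varepsilon\delta)\le\delta/4$. If none is chosen, then after $j$ updates

$$j\mu\le\langle\mathbf u,\theta\rangle\le\|\theta\|\le\sqrt{16j/\delta},$$

as in Novikoff (1962). This forces $j<J$, so the stopping rule is met.

**Step 3: Bounding the error.** On stopping, scale $\theta$ so that every example with positive score has $1-p_y\le\delta/4$. If the rule is never met, output zero.

The expected minority error has four sources: discarded examples, failure to stop, kept examples with nonpositive score, and examples with positive score. Each contributes at most $\delta/4$. The number of passes is at most $\ell+J=O(\ln(1/\varepsilon)+1/(\delta\mu^2))$. $\square$
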